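# Volatility-controlled Natural Policy Gradient and its Sharp Logarithmic Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** STOPS [1] optimizes the mean-volatility objective by taking one natural policy gradient (NPG) or PPO step after each update of the mean reward. Its $O(1/\sqrt K)$ guarantee assumes a convergence rate for its own iterates. We remove that assumption and determine the worst-case rate of the underlying iteration. The best stationarity gap after $K$ steps is $\Theta(1/\log^2K)$. Over all smooth convex utilities of the occupancy measure, the rate of NPG is $\Theta(1/\sqrt{\log K})$. Neither upper bound needs a concentrability condition. We also construct two-action MDPs with $O(n)$ states in which every stationary point is globally optimal, yet constant accuracy takes $\exp(\Omega(2^n))$ iterations.

## 1 Notation Systems

- $(\mathcal S,\mathcal A,\mathcal P,r,\gamma)$ is a finite MDP with a fixed initial distribution, $|r|\le1$ and $0<\gamma<1$. We put $H=1/(1-\gamma)$.

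- $\nu_\pi$ and $\sigma_\pi$ are the normalized state and state-action occupancy measures. The measures $\sigma_\pi$ form a polytope.

- $V^g_\pi,Q^g_\pi,A^g_\pi$ are the unnormalized value, action-value and advantage functions for a reward $g$. The performance difference lemma [4] reads
$$\langle\sigma_{\pi'}-\sigma_\pi,g\rangle=\langle\sigma_{\pi'},A^g_\pi\rangle.\tag{1}$$

- $y(\pi)=\langle\sigma_\pi,r\rangle$ is the mean reward. For $\lambda>0$, the mean-volatility objective [2] is $J_\lambda(\pi)=y(\pi)-\lambda\langle\sigma_\pi,(r-y(\pi))^2\rangle$, with maximum $J_\lambda^*$. Its auxiliary form [3] is
$$J^w_\lambda(\pi)=\langle\sigma_\pi,r-\lambda(r-w)^2\rangle=J_\lambda(\pi)-\lambda(y(\pi)-w)^2.\tag{2}$$

- An *$L$-smooth convex utility* is a convex $U:\mathbb R^{\mathcal S\times\mathcal A}\to\mathbb R$ with $\|\nabla U(\sigma)-\nabla U(\sigma')\|_\infty\le L\|\sigma-\sigma'\|_1$ everywhere and $\|\nabla U(\sigma_\pi)\|_\infty\le L$ for every $\pi$. We *maximize* $U(\pi):=U(\sigma_\pi)$, so the problem is not concave. The utilities of any two policies differ by at most $2L$. We use the standard inequality [5, Theorem 2.1.5]
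$$U(\sigma')\ge U(\sigma)+\langle\nabla U(\sigma),\sigma'-\sigma\rangle+\tfrac1{2L}\|\nabla U(\sigma')-\nabla U(\sigma)\|_\infty^2.\tag{3}$$

- $J_\lambda$ is the utility $\langle\sigma,r-\lambda r^2\rangle+\lambda\langle\sigma,r\rangle^2$, with $L=1+3\lambda$. Its gradient is the augmented reward $r-\lambda r^2+2\lambda y(\pi)r$.

- The *stationarity gap* is the suboptimality of a policy in its own augmented MDP:
$$\operatorname{Gap}(\pi)=\max_{\pi'}\langle\sigma_{\pi'}-\sigma_\pi,\nabla U(\sigma_\pi)\rangle.$$
A policy with zero gap is a *stationary point*. By convexity, $\operatorname{Gap}(\pi)\le\max_{\pi'} U(\pi')-U(\pi)$.

- For iterates $\pi_k$, we write $\sigma_k=\sigma_{\pi_k}$, $U_k=U(\pi_k)$, $y_k=y(\pi_k)$, $g_k=\nabla U(\sigma_k)$ and $R_k=\langle\sigma_k,g_k\rangle$.

- The step sizes are $\eta_k>0$, with $S_k=\sum_{j<k}\eta_j$ and $\alpha_k=\eta_k/S_{k+1}$. A bar denotes the average $\bar z_k=S_k^{-1}\sum_{j<k}\eta_jz_j$, so $\bar z_{k+1}=\bar z_k+\alpha_k(z_k-\bar z_k)$. We put $w_k=\bar y_k$.

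- $C$ and $c$ are positive absolute constants that may change between statements.

## 2 Algorithm Details

Algorithm 1 shows the single-loop method STOPS beside the double-loop method MVPI [3].

> **Algorithm 1.** Let $\pi_0$ be uniform. For $k=0,1,\dots$, form the reward $g_k=\nabla U(\sigma_k)$ and apply one of the following updates.
>
> - **MVPI:** let $\pi_{k+1}$ be an optimal policy for $g_k$.
> - **STOPS:** obtain a critic $\hat Q_k$ and set
> $$\pi_{k+1}(a|s)\propto\pi_k(a|s)\exp\{\eta_k\hat Q_k(s,a)\}.\tag{4}$$

The *exact iteration* is (4) with $\hat Q_k=Q^{g_k}_{\pi_k}$. This is softmax NPG on $U$, and it is also the KL-proximal PPO step used in [1]. Both neural algorithms of [1] approximate this iteration for $U=J_\lambda$, with a constant step of order $K^{-1/2}$.

## 3 Theoretical Analysis Details

Section 3.1 states the results, and Section 3.2 gives the conditions on the critic. The remaining sections contain the proofs.

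### 3.1 Overview

All statements in this subsection concern the exact iteration.

**Theorem 1** (Convergence Rates). *Let $\eta_k\equiv\eta>0$ and $K\ge2$, and put*
$$\Delta_K=\frac{\log|\mathcal A|}{\eta K^{3/4}}+\frac{4HL}{K^{3/8}}.$$

*(a) For the mean-volatility objective,*
$$\min_{k\le K}\operatorname{Gap}(\pi_k)\le\frac{C\lambda}{\log^2K}+C\big(\Delta_K+\sqrt{\lambda\Delta_K}\big).$$

*(b) For every $L$-smooth convex utility,*
$$\min_{k\le K}\operatorname{Gap}(\pi_k)\le\frac{CL}{\sqrt{\log K}}+\Delta_K.$$

*(c) In both cases, $\operatorname{Gap}(\pi_k)\to0$ as $k\to\infty$.*

The leading terms do not depend on the MDP, the horizon or the step size. By (c) and compactness, $U_k$ tends to the global maximum whenever every stationary point is globally optimal. The next two theorems apply to instances of this kind.

**Theorem 2** (Lower Bound for Volatility). *Fix $\gamma$, $\lambda$ and an integer $n\ge24$. There is an MDP with three states and $2n+2$ actions in which every stationary point of $J_\lambda$ is globally optimal and the following holds. For every step-size sequence and every $k$ with $S_k\le\eta_0e^{n/24-1}$,*
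$$\operatorname{Gap}(\pi_k)\ge\frac{c\,\gamma^2\min\{\lambda,\lambda^3\}}{n^2},\qquad J^*_\lambda-J_\lambda(\pi_k)\ge c\,\gamma^2\min\{\lambda,\lambda^3\}.$$

For constant steps, take $n=\lceil24(1+\log K)\rceil$. Thus, for fixed $\gamma,\lambda$ and any constant step of order at least $K^{-1/2}$, the worst-case rate over MDPs with at most $K$ actions is $\Theta(1/\log^2K)$.

**Theorem 3** (Doubly Exponential Time). *For every $\lambda>0$ and all large $n$, there is an MDP with $O(n)$ states, two actions, rewards in $\{-1,0,1\}$ and $\gamma=1-1/n$ in which every stationary point of $J_\lambda$ is globally optimal and the following holds. For every constant step $\eta\le2^n/\lambda$,*
$$J^*_\lambda-J_\lambda(\pi_k)\ge c\min\{\lambda,\lambda^3\}\qquad\text{for all }k\le\exp(2^n/10).$$

**Theorem 4** (Lower Bound for Convex Utilities). *For all large $N$, there is a one-state MDP with $N^{O(1)}$ actions and a $1$-smooth convex quadratic utility such that, for all step sizes $\eta_k\le1$,*
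$$\operatorname{Gap}(\pi_k)\ge c/\sqrt N\qquad\text{for all }k\le1.004^N.$$

Hence Theorem 1(b) is also sharp. Two weaker global guarantees do hold at essentially the rate sought in [1].

**Proposition 5** (Global Guarantees). *Let $U=J_\lambda$ and $\eta_k\equiv\eta\ge K^{-1/2}$. Then $\pi_K$ is $O(K^{-1/2})$-optimal among policies with mean $y_K$, and*
$$J^*_\lambda-J_\lambda(\pi_K)\le16\lambda^3+O(K^{-1/2}\log K).$$
*The implied constants depend only on $\lambda$, $H$ and $\log|\mathcal A|$.*

For $\lambda\le1$, Theorem 2 shows that the order $\lambda^3$ cannot be improved.

**Earlier work.** Local optima of the volatility objective are well known, and Xia and Ma [6] give a global algorithm that searches over the auxiliary mean. Our lower bounds hold without spurious optima. For risk-neutral objectives, NPG has a dimension-free $O(1/K)$ rate [7], whereas plain softmax policy gradient can take exponential time [8]. For potential games, the bounds for unregularized NPG in [9] contain a constant that depends on the trajectory.

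The slowdown caused by accumulated history is known from fictitious play [10, 11]. The closest work is that of Anagnostides, Panageas, Patris and Sandholm [12], who prove three results for potential games:

- Follow the regularized leader (FTRL) can need $2^{\Omega(m\log m)}$ rounds in $m\times m$ games at accuracy $1/\mathrm{poly}(m)$.
- Lazy alternating no-regret dynamics need at most $\exp(O(\epsilon^{-2}))$ rounds.
- Fictitious play can need doubly exponential time with $n$ players at accuracy $2^{-n}$.

The same authors show that FTRL need not converge in general constrained optimization [13]. Our upper bounds apply to the unmodified iteration in every MDP, our exponents match, and our doubly exponential bound holds at constant accuracy. Theorem 4 also gives an $\exp(\Omega(\epsilon^{-2}))$ lower bound for multiplicative weights in two-player potential games (Section 3.6).

The proofs depend on each other as follows.

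| Result | Ingredients |
|---|---|
| Theorem 1 | Lemma 1, then Lemmas 2 and 3 |
| Theorem 2 | Lemmas 4 and 5 |
| Theorem 3 | Lemmas 1, 4, 5 and 6 |
| Theorem 4 | Lemma 7 |
| Proposition 5 | Lemma 1 |

### 3.2 Additional Assumptions

We prove the finite-time upper bounds under either of the following assumptions. Write $\hat A_k(s,a)=\hat Q_k(s,a)-\mathbb E_{a'\sim\pi_k}\hat Q_k(s,a')$.

**Assumption 1** (Exact Critic). *We have $\hat Q_k=Q^{g_k}_{\pi_k}$, and the sequence $(\eta_k)$ is monotone. In this case put $\varepsilon=0$ and*
$$\delta_k=\frac{\log|\mathcal A|+4HL\big(\sum_{j<k}\eta_j^2\big)^{1/2}}{S_k}.$$

**Assumption 2** (Inexact Critic). *For all $k$ and $\pi$, we have $\|\hat Q_k\|_\infty\le HL$ and $|\langle\sigma_\pi,\hat A_k-A^{g_k}_{\pi_k}\rangle|\le\varepsilon$. In this case put*
$$\delta_k=\frac{\log|\mathcal A|+\frac12H^2L^2\sum_{j<k}\eta_j^2}{S_k}+2\varepsilon.$$

Assumption 2 is a transfer-error condition in the spirit of [7]. It allows errors in both the critic and the estimate of $y_k$. We do not bound $\varepsilon$ for any particular network.

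The analysis in [1] further assumes that the risk-neutral return of $\pi_k$ is at most $c_3/\sqrt k$ below that of a $J_\lambda$-optimal policy. We make no such assumption. On the MDPs of Theorem 3, it can hold only with a doubly exponential $c_3$, as Section 3.5 shows.

### 3.3 Proof of Theorem 1

The first lemma says that $\pi_k$ is nearly optimal for the *average* of the past rewards. Its proof is in Section 3.8.

**Lemma 1** (Two-sided Regret). *Under Assumption 1 or 2, for every $k\ge1$ and every policy $\pi$,*
$$\langle\sigma_\pi,\bar g_k\rangle-\delta_k\ \le\ \bar R_k-\varepsilon\ \le\ \langle\sigma_k,\bar g_k\rangle.\tag{5}$$
*Under Assumption 1, the sequence $U_k$ is also nondecreasing.*

The left inequality is a regret bound of the type in [14]. The right one is an MDP analogue of the nonnegative regret of FTRL [15]. For a fixed reward, related descriptions of NPG are the central-path property in [16] and the averaged policy iteration in [17].

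For a finite set $I$ of positive integers, put
$$\tau(I)=\sum_{k\in I}\alpha_k,\qquad\delta(I)=\max_{k\in I}\delta_k.$$
Progress is governed by $\tau$, which grows only logarithmically under constant steps.

**Lemma 2** (Gap for Convex Utilities). *Under Assumption 1 or 2, for every nonempty finite interval $I$ of positive integers,*
$$\min_{k\in I}\operatorname{Gap}(\pi_k)\le\frac{4L}{\sqrt{\tau(I)}}+\delta(I)+\sqrt{8L\varepsilon}.$$

*Proof.* Apply (3) with $\sigma=\sigma_j$ and $\sigma'=\sigma_k$, and average over $j<k$. Jensen's inequality and (5) give
$$U_k-\bar U_k\ge\langle\sigma_k,\bar g_k\rangle-\bar R_k+\frac{\|g_k-\bar g_k\|_\infty^2}{2L}\ge\frac{\|g_k-\bar g_k\|_\infty^2}{2L}-\varepsilon.$$
By (5), $\pi_k$ is $\delta_k$-optimal for $\bar g_k$. Therefore
$$\operatorname{Gap}(\pi_k)\le\delta_k+2\|g_k-\bar g_k\|_\infty\le\delta_k+\sqrt{8L(U_k-\bar U_k+\varepsilon)}.\tag{6}$$
Finally, $\sum_{k\in I}\alpha_k(U_k-\bar U_k)=\sum_{k\in I}(\bar U_{k+1}-\bar U_k)\le2L$. So some $k\in I$ has $U_k-\bar U_k\le2L/\tau(I)$, and (6) completes the proof. ∎

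For volatility, the rewards $g_k$ lie on a line. A large gap then requires curvature of a convex function of one variable, whose total curvature is bounded.

**Lemma 3** (Gap for Volatility). *In the setting of Lemma 2, with $U=J_\lambda$,*
$$\min_{k\in I}\operatorname{Gap}(\pi_k)\le\frac{C\lambda}{\tau(I)^2}+4\delta(I)+23\sqrt{\lambda\,\delta(I)}.$$

*Proof.* Throughout this proof, divide $g_k$, $R_k$, the gaps, $\varepsilon$ and $\delta:=\delta(I)$ by $2\lambda$. With $u=(r-\lambda r^2)/(2\lambda)$, we then have $g_k=u+y_kr$ and $\bar g_k=u+w_kr$. Define
$$h(w)=\max_\pi\langle\sigma_\pi,u+wr\rangle,\qquad\ell_k(w)=\langle\sigma_k,u\rangle+wy_k,\qquad v_k=|y_k-w_k|.$$
The function $h$ is convex and $1$-Lipschitz, so $h''$ is a nonnegative measure of mass at most $2$. Moreover $h\ge\ell_k$ and $\operatorname{Gap}(\pi_k)=h(y_k)-\ell_k(y_k)$. For $k\in I$, (5) becomes
$$h(w_k)-\delta\le\bar R_k-\varepsilon\le\ell_k(w_k).\tag{7}$$

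*First*, we bound the change of $\Lambda_k=\bar R_k-w_k^2/2$ from both sides. Convexity of the square and (7) give
$$\Lambda_{k+1}-\Lambda_k\ge\alpha_k\big(\ell_k(y_k)-\bar R_k-\tfrac12y_k^2+\tfrac12w_k^2\big)\ge\alpha_k\big(\tfrac12v_k^2-\varepsilon\big).\tag{8}$$
For $j,k\in I$, (7) and $h(w_j)\ge\ell_k(w_j)$ give $\bar R_k-\bar R_j\le\delta+y_k(w_k-w_j)$. Hence
$$\Lambda_k-\Lambda_j\le\delta+(y_k-w_k)(w_k-w_j)+\tfrac12(w_k-w_j)^2.\tag{9}$$

Let $G=\min_{k\in I}\operatorname{Gap}(\pi_k)$. We may assume $G>4\delta+16\sqrt\delta$, since otherwise the lemma holds. The function $h-\ell_k$ is $2$-Lipschitz and is at most $\delta$ at $w_k$. Thus $v_k\ge(G-\delta)/2\ge G/4$. Since $\varepsilon\le\delta<G^2/256$, every increment in (8) with $k\in I$ is at least $\alpha_kv_k^2/4$.

*Second*, we bound the time spent at a given position and speed. For $\rho\in\{2,1,\frac12,\dots\}$ and $i\in\mathbb Z$, define the cell
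$$I_{\rho,i}=\{k\in I:\ \rho\le v_k<2\rho,\ \ i\rho\le w_k<(i+1)\rho\}.$$
These cells partition $I$. A nonempty cell has $\rho>G/8$, and hence $\delta<\rho^2/4$. Let $j$ and $k$ be its first and last elements. Since $\Lambda$ increases throughout $I$, (9) gives
$$\tfrac14\rho^2\big(\tau(I_{\rho,i})-1\big)\le\Lambda_k-\Lambda_j\le\tfrac14\rho^2+2\rho^2+\tfrac12\rho^2.$$
Therefore $\tau(I_{\rho,i})\le12$.

*Third*, we count the nonempty cells. Since $|w_k|\le1$, there are at most $2/\rho+2\le6/\rho$ at scale $\rho$. For $k\in I_{\rho,i}$, the function $h-\ell_k$ is nonnegative, at most $\delta$ at $w_k$, and at least $G$ at $y_k$. Consequently
$$\tfrac12G\le h(w_k+v_k)+h(w_k-v_k)-2h(w_k)\le2\rho\;h''\big([(i-2)\rho,(i+3)\rho)\big).$$
Each point lies in five of these intervals, so there are also at most $40\rho/G$ nonempty cells at scale $\rho$. Summing over dyadic scales,
$$\tau(I)\le12\Big(\sum_{\rho\le\sqrt G}\frac{40\rho}G+\sum_{\rho>\sqrt G}\frac6\rho\Big)\le\frac{1104}{\sqrt G}.$$
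Solving for $G$ and restoring the factor $2\lambda$ proves the lemma. ∎

*Proof of Theorem 1.* For constant steps, $\alpha_k=1/(k+1)$ and $\delta_k=\log|\mathcal A|/(\eta k)+4HL/\sqrt k$. Let $I$ consist of the integers in $[K^{3/4},K]$. Then $\tau(I)\ge c\log K$ and $\delta(I)\le\Delta_K$, so Lemmas 3 and 2 give (a) and (b). The sequence $U_k$ is bounded and nondecreasing, so $U_k-\bar U_k\to0$. Part (c) now follows from (6). ∎

**Other schedules.** The same interval gives the same logarithmic rates for $\eta_k=\eta(k+1)^p$ with any $p>-1$. Under Assumption 2 with $\eta_k\equiv K^{-1/2}$, it gives these rates up to an additive $O(\varepsilon+\sqrt{L\varepsilon})$.

With an exact critic and $\eta_k=(1+\beta)^k$, where $0<\beta\le1$, we have $\alpha_k\ge\beta/2$. We also have $\delta_k\le\beta\log|\mathcal A|+4HL\sqrt{2\beta}$ for $k\ge1/\beta$. Taking $\beta=K^{-1/2}$ therefore gives a polynomial rate. By Theorem 2, exponential growth is unavoidable: guaranteeing a gap of $\epsilon$ requires $S_K/\eta_0\ge\exp(\Omega(\epsilon^{-1/2}))$.

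**Comparison with MVPI.** Use the normalization of Lemma 3. For $k\ge1$, MVPI satisfies $\ell_{k+1}(y_{k-1})\le\ell_k(y_{k-1})$, so
$$\operatorname{Gap}(\pi_k)=\ell_{k+1}(y_k)-\ell_k(y_k)\le(y_{k+1}-y_k)(y_k-y_{k-1}).$$
While the gaps are positive, the increments of $y_k$ share a sign, and their absolute values sum to at most $2$. In the original units, this gives $\min_{k\le K}\operatorname{Gap}(\pi_k)\le8\lambda/K^2$. Thus $O(\log K)$ outer iterations of MVPI already match the worst-case guarantee of $K$ iterations of STOPS.

### 3.4 Proof of Theorem 2

We first pass to a more flexible class of objectives. A *model* is an MDP with two functions $u,m$ on $\mathcal S\times\mathcal A$ in place of the reward. In a model, we write
$$y(\pi)=\langle\sigma_\pi,m\rangle,\qquad U(\pi)=\langle\sigma_\pi,u\rangle+\tfrac12y(\pi)^2,$$
and define
$$F(w)=\max_\pi\langle\sigma_\pi,u+wm\rangle-\tfrac12w^2=\max_\pi\big\{U(\pi)-\tfrac12(y(\pi)-w)^2\big\}.\tag{10}$$
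Then $\max_\pi U(\pi)=\max_w F(w)$ and $\operatorname{Gap}(\pi)=F(y(\pi))-U(\pi)$.

**Lemma 4** (Realization). *Let a model have $|u|,|m|\le B$ with $B\ge1$, and put $\chi=\gamma^2\min\{\lambda,\lambda^3\}/(32B^2)$. There is an MDP with three times as many states, the same actions and discount, and rewards in $\{-1,0,1\}$, with the following properties.*

1. *Its occupancy measures project onto those of the model. Under this projection, $J_\lambda=\chi U-\lambda\gamma/2$, and gaps are multiplied by $\chi$.*
2. *Its exact iteration with steps $\eta_k$ reproduces that of the model with steps $\chi\eta_k$.*

*Proof.* Put $\rho=\min\{1,\lambda\}/(8B)$, so that $\chi=2\lambda\gamma^2\rho^2$, and let
$$q=\tfrac12+\rho m/\lambda-2\gamma\rho^2u.$$
Then $\frac14\le q\le\frac34$ and $|\rho m|\le\frac18$.

The new states are pairs $(s,\xi)$ with $\xi\in\{-1,0,1\}$. The reward is $\xi$, and initially $\xi=0$. The first coordinate moves as in the model. After $(s,a)$, the next $\xi$ is drawn independently, taking the values $\pm1$ with probabilities $(q\pm\rho m)(s,a)/2$.

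The $(s,a)$-marginal $\sigma$ of any occupancy measure satisfies the flow equations of the model. Every occupancy measure of the model arises from a policy that ignores $\xi$. The reward has mean $\gamma\rho\langle\sigma,m\rangle$ and second moment $\gamma\langle\sigma,q\rangle$. Substitution gives $J_\lambda=\chi U-\lambda\gamma/2$. Taking directional derivatives gives the claim about gaps.

Now consider a policy that ignores $\xi$. The expected augmented reward one step after $(s,a)$, multiplied by $\gamma$, equals
$$\gamma\big(\rho m-\lambda q+2\lambda\gamma\rho^2\langle\sigma,m\rangle m\big)=\chi\nabla U(\sigma)-\lambda\gamma/2.$$
The current reward does not depend on the action. Hence the advantages are $\chi$ times those of the model, and the second property follows by induction. ∎

Let $1/\kappa\ge24$ be an integer, and put $X=\kappa\mathbb Z\cap[-1,1]$. Call a model a *$\kappa$-ramp* if $|y(\pi)|\le2$ for all $\pi$ and, for all real $w$,
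$$F(w)=\max\Big\{\max_{x\in X}\big[\kappa x-\tfrac12(x-w)^2\big],\ \ 1-\tfrac12(2-w)^2\Big\}.\tag{11}$$

**Lemma 5** (Ramp Landscape). *In a $\kappa$-ramp:*

1. *The maximum utility is $1$, and every stationary point has $y(\pi)=2$ and $U(\pi)=1$.*
2. *On $[-\frac12,\frac12]$, $F$ is $2\kappa$-Lipschitz and $F(w)\le\kappa w+\kappa^2/2$.*
3. *If $|y(\pi)|\le\frac12$, then $\operatorname{Gap}(\pi)\ge\kappa^2/8$ and $U(\pi)\le\frac12$.*

*Proof.* Clearly $\max F=1$. The first branch of (11) equals
$$\kappa w+\tfrac12\kappa^2-\tfrac12\operatorname{dist}(w+\kappa,X)^2.$$
On $[-\frac12,\frac12]$, it is at least $-\kappa/2$ and has slopes in $[\kappa/2,3\kappa/2]$. The second branch is at most $-1/8$ there. This proves item 2.

The first branch has slopes at least $\kappa/2$ for all $w\le1-\kappa$. On $[1-\kappa,2]$, the second branch exceeds $\kappa$ and is therefore the larger one. Its slope is $2-w$. So $F'\ge\kappa/2$ almost everywhere on $(-\infty,2-\kappa/2]$. If $y=y(\pi)\le2-\kappa/2$, then (10) gives
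$$U(\pi)\le F(y-\kappa/2)+\kappa^2/8\le F(y)-\kappa^2/8.$$
Such a policy is not stationary. Together with item 2, this also proves item 3.

Finally, let $y=2-t$ with $0\le t<\kappa/2$. Then $U(\pi)\le F(1)+\frac12(1-t)^2=1-t+t^2/2$, while $F(y)=1-t^2/2$. The gap is therefore at least $t-t^2$. It vanishes only if $t=0$ and $U(\pi)=F(2)=1$. ∎

*Proof of Theorem 2.* Put $\kappa=1/n$ and take a one-state model. Each $x\in X$ is an action with $(m,u)=(x,\kappa x-x^2/2)$. One further action $\star$ has $(m,u)=(2,-1)$. This is a $\kappa$-ramp with $B=2$.

Set $w_0=0$. The exact iteration gives each action a probability proportional to $\exp(S_k\cdot\text{score})$. The score is the corresponding term of (11) at $w=w_k$.

We claim that
$$0\le w_k\le\tfrac12\quad\Longrightarrow\quad0\le y_k\le w_k+6\kappa.\tag{12}$$
At least $n/2$ actions lie in $X\cap[0,\frac12]$. Their scores are at least $-1/8$, and the score of $\star$ is at most $-1/8$. So $\pi_k(\star)\le2\kappa$.

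Conditioned on $X$, the policy is proportional to $\exp\{-S_k(x-z)^2/2\}$, where $z=w_k+\kappa$. The mean of this distribution is nondecreasing in $z$ and vanishes at $z=0$. Round $z$ up to a multiple $z'$ of $\kappa/2$. Reflection about $z'$ maps every point of $X$ above $z'$ to a point of $X$ below it. Hence the distribution centered at $z'$ has mean at most $z'$. The conditional mean of $\pi_k$ thus lies in $[0,w_k+3\kappa/2]$. The action $\star$ contributes at most $4\kappa$ to $y_k$, which proves (12).

For $k\ge1$,
$$\sum_{j<k}\alpha_j=1+\sum_{1\le j<k}(1-S_j/S_{j+1})\le1+\log(S_k/\eta_0).$$
In the stated range of $k$, this is at most $n/24$. Induction using (12) gives $0\le w_k\le6\kappa\sum_{j<k}\alpha_j\le\frac14$ and $0\le y_k\le\frac12$. Now apply Lemma 5 and then Lemma 4. Rescaling the steps by $\chi$ does not change $S_k/\eta_0$. ∎

### 3.5 Proof of Theorem 3

We construct a $2^{-n}$-ramp with $O(n)$ states by alternating choices and coin flips. The construction is in the spirit of the dyadic approximation of the square by deep networks [18] and by convex maxout networks [19].

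Put $\kappa=2^{-n}$ and $\gamma=1-1/n$. Define
$$p_{n+1}=\gamma^{2n+3},\qquad p_{l-1}=\gamma(1-4^{-l})p_l\quad(1\le l\le n+1).$$
Since $\gamma p_0\ge\frac23\gamma^{3n+5}$, all these weights are bounded below by an absolute constant. Every nonabsorbing state has $m=u=0$, and so does one absorbing state $\bot$. The dynamics are as follows.

- **Gates.** The process starts at the first of $2n+2$ gates. At each gate, *stop* leads to $\bot$ and *go* leads to the next gate. The last gate is followed by a fork.
- **Fork.** One action leads to an absorbing state with $(m,u)=(2,-1)/p_{n+1}$. The other leads to $\mathsf A_{n+1}$.
- **State $\mathsf A_l$, $l\ge1$.** With probability $4^{-l}$ the process moves to $\bot$. Otherwise it moves to $\mathsf A_{l-1}$ or $\mathsf B_{l-1}$, according to the action.
- **State $\mathsf B_l$, $l\ge1$.** With probability $4^{-l}$ the process moves to an absorbing state with $(m,u)=(0,1/(2\gamma p_l))$. Otherwise a fair coin sends it to $\mathsf A_{l-1}$ or $\mathsf B_{l-1}$.
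- **Level zero.** At $\mathsf A_0$ the action selects $x\in\{-1,1\}$, and at $\mathsf B_0$ we set $x=0$. The process moves to an absorbing state with $(m,u)=(x,\kappa x-x^2/2)/(\gamma p_0)$.

The two actions coincide wherever no choice is specified. The functions $u,m$, and hence the smoothness constant $L$, are bounded by absolute constants.

**Lemma 6** (Succinct Ramp). *This model is a $2^{-n}$-ramp. Moreover, $|y(\pi)|$ is at most twice the probability that $\pi$ passes all the gates.*

*Proof.* Given that $\mathsf A_{n+1}$ is entered, the discounted probability of reaching level $l$ is $p_l$, whatever the policy. This gives the bound on $|y(\pi)|$.

Let $X_l=\{-1+2^{1-l}i:0\le i\le2^l\}$ and $Y_l=X_{l+1}\setminus X_l$. Fix $w$ and put $z=w+\kappa$. For a state at level $l$, let $W$ be $(1-\gamma)p_l$ times its optimal value under the reward $u+wm$. We claim that
$$W(\mathsf A_l)=\tfrac12z^2-\tfrac12\operatorname{dist}(z,X_l)^2,\qquad W(\mathsf B_l)=\tfrac12z^2-\tfrac12\operatorname{dist}(z,Y_l)^2.$$
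This holds at $l=0$. For $l\ge1$, the Bellman equations are
$$W(\mathsf A_l)=\max\{W(\mathsf A_{l-1}),W(\mathsf B_{l-1})\},\qquad W(\mathsf B_l)=\tfrac12\big(W(\mathsf A_{l-1})+W(\mathsf B_{l-1})+4^{-l}\big).$$
The first formula follows from $X_l=X_{l-1}\cup Y_{l-1}$.

For the second, take an interval between consecutive points of $X_l$ that is nearest to $z$. Its endpoints are nearest points to $z$ in $X_{l-1}$ and in $Y_{l-1}$. Its midpoint is a nearest point in $Y_l$, and its half-length is $2^{-l}$. Therefore
$$\tfrac12\operatorname{dist}(z,X_{l-1})^2+\tfrac12\operatorname{dist}(z,Y_{l-1})^2=\operatorname{dist}(z,Y_l)^2+4^{-l},$$
which completes the induction.

Since $X_{n+1}=X$, the two actions at the fork give the two branches of (11). Stopping at a gate has the same value as the term $x=0$. ∎

*Proof of Theorem 3.* Since $\chi\le\lambda$ in Lemma 4, it suffices to treat the model with a constant step $\eta\le2^n$. By Lemma 5, we need only show that $|y_k|\le\frac12$ for $k\le\exp(2^n/10)$.

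*First*, the gates keep the mean small for an initial period. Put $S_*=4^n/(256n)$. We show by induction that $|y_k|\le\kappa$ whenever $\eta k\le S_*$.

If $|y_j|\le\kappa$, Lemma 5 gives
$$\max_\pi\langle\sigma_\pi,g_j\rangle=F(y_j)+\tfrac12y_j^2\le\tfrac12(y_j+\kappa)^2\le2\kappa^2.$$
Every gate can be reached deterministically within $2n+2$ steps, and $\gamma^{-(2n+2)}\le64$. So the action value of *go* is at most $128n\kappa^2$, while that of *stop* is zero.

If this holds for all $j<k$ and $\eta k\le S_*$, the log-odds of *go* under $\pi_k$ are at most $\frac12<\log2$ at every gate. Lemma 6 then gives $|y_k|\le2(2/3)^{2n+2}\le\kappa$, as required.

Let $k_0=\lfloor S_*/\eta\rfloor+1$. Then $|w_{k_0}|\le\kappa$, $\eta k_0>S_*$ and $k_0\ge2^n/(256n)$. For $k\ge k_0$,
$$\delta_k=\frac{\log2}{\eta k}+\frac{4nL}{\sqrt k}\le\delta_{k_0}\sqrt{k_0/k}.$$
Here $\delta_{k_0}=o(1)$ as $n\to\infty$, uniformly in $\eta$.

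*Second*, the mean moves slowly after $k_0$. Suppose $k\ge k_0$ and $|w_k|\le\frac14$. Lemma 1 gives $U_k-\frac12(y_k-w_k)^2\ge F(w_k)-\delta_k$. For $t=\pm\sqrt{\delta_k}$, we have $|t|\le\frac14$ when $n$ is large. Lemma 5 and (10) then give
$$F(w_k)+2\kappa|t|\ge F(w_k+t)\ge F(w_k)-\delta_k+t(y_k-w_k)-\tfrac12t^2.$$
Hence
$$|y_k-w_k|\le2\kappa+\tfrac32\sqrt{\delta_k}.\tag{13}$$
Now $w_{k+1}-w_k=(y_k-w_k)/(k+1)$ and $\sum_{k\ge k_0}\sqrt{\delta_k}/(k+1)\le5\sqrt{\delta_{k_0}}$. By induction,
$$|w_k|\le2\kappa\log k+o(1)\le\tfrac15+o(1)\le\tfrac14$$
for $k_0\le k\le\exp(2^n/10)$. Finally, (13) gives $|y_k|\le\frac12$. ∎

In this model, every optimal policy has mean $2$, while the iterates have mean at most $\frac12$ for $\exp(2^n/10)$ steps. For fixed $\lambda$, the constant $c_3$ assumed in [1] must therefore be at least $\exp(\Omega(2^n))$.

### 3.6 Proof of Theorem 4

The iteration will walk along a path of actions, and each advance will multiply the elapsed time by a constant factor. At every moment, some *decoy* action has an advantage of order $N^{-1/2}$. No decoy keeps its advantage long enough to gain appreciable probability.

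Let $N$ be large. Put $q=1.005$, $\zeta=N^{-1/2}$ and $\omega_i=\max\{q^{-i},1/N\}$ for $0\le i\le N$. Let $e_0,\dots,e_N$ be orthonormal. Define path actions $j=0,\dots,N$ and decoys $j'$ for $j=1,\dots,N$ by
$$m_j=2\sum_{l<j}\sqrt{\omega_l}\,e_l+\sqrt{\omega_j}\,e_j,\qquad u_j=-\frac1{10}\sum_{l<j}\omega_l,$$
$$m_{j'}=m_j+\zeta\Big(\frac{e_{j-1}}{\sqrt{\omega_{j-1}}}-\frac{e_j}{\sqrt{\omega_j}}\Big),\qquad u_{j'}=u_j-\frac\zeta2.$$
For a distribution $x$ on actions, let
$$U(x)=\sum_ax(a)u_a+\tfrac12\Big\|\sum_ax(a)m_a\Big\|_2^2.$$
Since $\sum_i\omega_i\le203$ and $\zeta^2\le\omega_i$, all $|u_a|$ and $\|m_a\|_2$ are bounded by an absolute constant. So $U$ is an $L_0$-smooth convex utility for an absolute $L_0\ge1$. Dividing $U$ by $L_0$ only rescales gaps and shrinks the effective steps. It therefore suffices to study $U$ with steps $\eta_k\le1$.

Put $T_0=100\log N$ and $b_j=\lceil e^{T_0(u_j-u_N)}\rceil$. Include $N^3b_j$ copies of action $j$ and $b_j$ copies of $j'$. The total is $N^{O(1)}$. Let $x_k(a)$ be the probability that $\pi_k$ gives to all copies of $a$. Define
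$$T_k=T_0+S_k,\qquad\theta_k(j)=T_0u_j+\sum_{t<k}\eta_tg_t(j),\qquad D_k(i)=\theta_k(i+1)-\theta_k(i).$$
For path actions, $x_k(i)\le2x_k(j)e^{\theta_k(i)-\theta_k(j)}$.

The *front* $n_k$ is the least $i<N$ with $D_k(i)<5$, or $N$ if there is none. By this definition,
$$\sum_{i<n_k}x_k(i)\le\frac{2e^{-5}}{1-e^{-5}}<0.02.\tag{14}$$

Direct computation gives $\langle m_{i+1}-m_i,m_l\rangle=\omega_ic_{il}$. Here $c_{il}=0$ for $l<i$, $c_{ii}=1$, and $2\le c_{il}\le4$ for $l>i$. Also $\langle m_{j'}-m_j,m_l\rangle=\zeta\,\mathbf 1\{l\in\{j-1,j\}\}$.

Whenever the decoys have total mass at most $2N^{-3}$, it follows that
$$g_k(i+1)-g_k(i)=\omega_i\Big(\sum_lc_{il}x_k(l)-\tfrac1{10}\pm\tfrac1N\Big),\tag{15}$$
$$g_k(j')-g_k(j)=\zeta\Big(x_k(j-1)+x_k(j)-\tfrac12\pm\tfrac1N\Big).\tag{16}$$
Sums over $l$ range over path actions, and $\pm z$ denotes a quantity of absolute value at most $z$.

**Lemma 7** (Moving Front). *For large $N$ and every $k$ with $T_k\le T_0q^{N-3}$:*

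1. *$n_0\le\dots\le n_k$ and $T_k\ge T_0q^{n_k-1}$. In particular, $n_k\le N-2$.*
2. *$D_k(i)\le-0.03\,\omega_iT_k$ for $n_k<i<N$, and $\sum_{l>n_k+1}x_k(l)\le1/N$.*
3. *The decoys have total mass at most $2N^{-3}$ under $x_k$.*

*Consequently, $x_k(n_k)+x_k(n_k+1)\ge0.97$.*

*Proof.* The last sentence follows from items 2 and 3 and (14). We use strong induction, assuming all statements at times $t<k$.

*Item 1.* Since $D_0(i)=-\omega_iT_0/10$, we have $n_0=0$. Let $t<k$. By (15), $D_{t+1}(i)>D_t(i)$ for $i<n_t$, so the front does not retreat. Each $D_t(i)$ increases by at most $4\omega_i\eta_t\le4$ in one step. As $D_t(n_t+1)<0$, the front advances by at most one.

Suppose the front reaches $n\ge1$ at time $t+1$ and reaches $n+1$ at time $t'\le k$. Then $D_t(n)\le-0.03\,\omega_nT_t$ and $D_{t'}(n)\ge5$. Hence $4(T_{t'}-T_t)\ge0.03\,T_t$, and
$$T_{t'}\ge1.0075\,(T_{t+1}-1)\ge qT_{t+1}.$$
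Iterating proves item 1.

Write $n=n_k$. Item 1 implies
$$\omega_nT_k\ge\omega_{n+1}T_k\ge T_0q^{-2}\ge99\log N.\tag{17}$$

*Item 2.* Let $P_k(l)=\sum_{t<k}\eta_tx_t(l)$. Summing (15) gives
$$D_k(i)=\omega_i\Big(\sum_lc_{il}P_k(l)-\frac{T_k}{10}\pm\frac{T_k}N\Big).$$
From $D_k(n)<5$ and (17), and from item 2 at earlier times, we obtain
$$P_k(n)+2P_k(n+1)\le0.11\,T_k,\qquad\sum_{l>n+1}P_k(l)\le T_k/N.\tag{18}$$
For $i>n$, it follows that $D_k(i)\le\omega_iT_k(0.055-0.1+5/N)\le-0.03\,\omega_iT_k$. By (17), the path mass beyond $n+1$ is at most $2Ne^{D_k(n+1)}\le2N^{-1.97}\le1/N$.

*Item 3.* We first show that $P_k(i)\le0.12\,T_k$ for every path action. For $i\ge n$, this follows from (18). For $i<n$, let $t<k$ be the last time with $n_t\le i$. Then $P_t(i)\le0.11\,T_t$ by (18) at time $t$. Step $t$ adds at most $1$. At all later times before $k$, action $i$ has mass below $0.02$ by (14). Hence $P_k(i)\le0.11\,T_k+1\le0.12\,T_k$.

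Summing (16) now gives
$$\log\frac{N^3x_k(j')}{x_k(j)}\le\zeta\Big(0.24\,T_k-\frac{S_k}2+\frac{S_k}N\Big)\le0.24\,\zeta T_0\le\log2.$$
This proves item 3. ∎

*Proof of Theorem 4.* For large $N$ and $k\le1.004^N$, we have $T_k\le T_0+k\le T_0q^{N-3}$. Let $n=n_k$. By Lemma 7 and (15), $g_k$ increases along the path actions $0,\dots,n+1$. All other actions have total mass $O(1/N)$. Therefore
$$\langle x_k,g_k\rangle\le g_k(n+1)+O(1/N).$$
By (16), the decoy $(n+1)'$ has reward at least $g_k(n+1)+\zeta(0.47-1/N)$. Hence $\operatorname{Gap}(\pi_k)\ge\zeta/3$. ∎

**Potential games.** Consider the two-player identical-interest game with payoff $u_a+u_b+\langle m_a,m_b\rangle$, scaled into $[-1,1]$. Let both players run multiplicative weights simultaneously from the uniform strategy, with the same steps $\eta_k\le1$. By symmetry, both follow the iteration above, and their Nash gap is a constant multiple of $\operatorname{Gap}(\pi_k)$. Reaching an $\epsilon$-Nash equilibrium can thus take $\exp(\Omega(\epsilon^{-2}))$ rounds with $\mathrm{poly}(1/\epsilon)$ actions.

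### 3.7 Proof of Proposition 5

We have $\langle\sigma_\pi,\bar g_k\rangle=J_\lambda^{w_k}(\pi)+\lambda w_k^2$. By Lemma 1, $\pi_k$ is $\delta_k$-optimal for $J^{w_k}_\lambda$. By (2), every policy $\pi$ satisfies
$$J_\lambda(\pi)-J_\lambda(\pi_K)\le\delta_K+\lambda(y(\pi)-w_K)^2-\lambda(y_K-w_K)^2.\tag{19}$$
Since $\delta_K=O(K^{-1/2})$, this proves the first claim.

Let $y_{\max}=\max_\pi y(\pi)$. Since $0\le(r-w_k)^2\le4$, near-optimality for $J_\lambda^{w_k}$ gives $y_k\ge y_{\max}-4\lambda-\delta_k$ for $k\ge1$. Averaging over the iterates,
$$y_{\max}-4\lambda-O(K^{-1/2}\log K)\le w_K\le y_{\max}.$$
An optimal policy $\pi^*$ satisfies $y_{\max}\ge y(\pi^*)\ge J_\lambda^*\ge y_{\max}-\lambda$. So $|y(\pi^*)-w_K|\le4\lambda+O(K^{-1/2}\log K)$. Inserting this into (19) completes the proof. ∎

### 3.8 Proof of Lemma 1

Let $Z_j(s)=\log\mathbb E_{a\sim\pi_j}e^{\eta_j\hat A_j(s,a)}$, which is nonnegative by Jensen's inequality. Update (4) reads
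$$\log(\pi_{j+1}/\pi_j)=\eta_j\hat A_j-Z_j.\tag{20}$$
Sum over $j<k$, integrate against $\sigma_\pi$, and apply (1). This gives
$$\Big\langle\sigma_\pi,\log\frac{\pi_k}{\pi_0}\Big\rangle+\Big\langle\nu_\pi,\sum_{j<k}Z_j\Big\rangle=S_k\big(\langle\sigma_\pi,\bar g_k\rangle-\bar R_k\pm\varepsilon\big).$$
For $\pi=\pi_k$, the first term is an expected KL divergence, so the left side is nonnegative. This proves the right inequality in (5). For any $\pi$, the first term is at most $\log|\mathcal A|$. To prove the left inequality, it remains to bound $\sum_{j<k}Z_j(s)$.

Under Assumption 2, Hoeffding's lemma gives $Z_j\le\frac12H^2L^2\eta_j^2$, which suffices.

Under Assumption 1, average (20) over $a\sim\pi_{j+1}$. Nonnegativity of the KL divergence gives, at every state,
$$0\le Z_j(s)\le\eta_j\,\mathbb E_{a\sim\pi_{j+1}}A^{g_j}_{\pi_j}(s,a).$$
Apply the performance difference lemma from the initial state $s$. All its terms are nonnegative, so keeping only the first gives
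$$0\le Z_j(s)\le\eta_j\big(V^{g_j}_{\pi_{j+1}}(s)-V^{g_j}_{\pi_j}(s)\big).\tag{21}$$
In particular, $\langle\sigma_{j+1}-\sigma_j,g_j\rangle\ge0$. By (3),
$$U_{j+1}-U_j\ge\tfrac1{2L}\|g_{j+1}-g_j\|_\infty^2.$$
Thus $U_j$ is nondecreasing, and $\sum_j\|g_{j+1}-g_j\|_\infty^2\le4L^2$.

Write $V_j=V^{g_j}_{\pi_j}(s)$, so that $|V_j|\le HL$. From (21),
$$\sum_{j<k}Z_j(s)\le\sum_{j<k}\eta_j(V_{j+1}-V_j)+H\sum_{j<k}\eta_j\|g_{j+1}-g_j\|_\infty.$$
Since the steps are monotone, summation by parts bounds the first term by $2HL\max_{j<k}\eta_j$. The Cauchy–Schwarz inequality bounds the second by $2HL(\sum_{j<k}\eta_j^2)^{1/2}$. The total is at most $4HL(\sum_{j<k}\eta_j^2)^{1/2}$, as required. ∎
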